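\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Id}{\mathrm{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\dc}{d_{\mathrm{c}}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ow}{\overline{w}}
\newcommand{\hw}{\widehat{w}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{A Minimax Characterization of the Berry--Esseen Rate\\ of Stochastic Gradient Methods\\ (With and Without a Known Horizon)}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work determines how quickly the error of a stochastic gradient method can approach its efficient Gaussian limit, for smooth, strongly convex problems with one gradient per sample. The best known rate, attained by averaged SGD, is $n^{-1/4}$. The minimax rate over all methods is shown to be $\log n/\sqrt n$ when the horizon $n$ is known, and $n^{-2/5}$ when it is not. Both are cases of one formula: if estimates are due at $K$ evenly spaced times in $(n/2,n]$, the rate is $(K/\sqrt n)\log(1+n^{1/10}/K)$. The upper and lower bounds match up to constant factors.
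\end{abstract}

\section{Introduction}

Statistical inference with stochastic gradient descent (SGD) rests on the theorem of~\cite{Ruppert88,PolyakJ92}: the averaged iterate is asymptotically Gaussian, with the smallest possible covariance. Much recent work asks how accurate this limit is after $n$ samples~\cite{ABE19,ShaoZ22,WuLWR24,Sheshukova26,Butyrin25}. Uniformly over convex sets, the best known error for strongly convex problems is $n^{-1/4}$~\cite{Sheshukova26}, and no other polynomially decaying stepsize improves on it~\cite{Sheshukova26,Belomestny26}. For linear problems the corresponding rate is $n^{-1/3}$~\cite{WuLWR24,Butyrin25,Butyrin26}. In contrast, under further regularity conditions, the empirical risk minimizer attains the classical Berry--Esseen rate $n^{-1/2}$~\cite{ShaoZ22}.

The existing lower bounds concern averaged SGD itself. They leave open how much of this gap is due to the algorithm, and how much is forced by seeing only one gradient per sample. This work settles the question, by giving faster methods together with a matching lower bound for every method.

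{\bf Stochastic gradient methods.}
Let $F:\R^d\to\R$ have minimizer $w^*$. In round $t$, a method picks a query $w_t$, as a function of its earlier observations and a random seed, and observes:
\[
g_t:=g(w_t,z_t),\qquad\text{where }\ \E[g(w,z)]=\nabla F(w).
\]
The samples $z_t$ are i.i.d.\ and are not otherwise revealed. After round $k$ the method may report an estimate $\hw_k$, which is any function of what it has seen. No limit is placed on memory or computation.

{\bf Notation.}
The Euclidean and spectral norms are written $\|\cdot\|$, and $\|X\|_p:=(\E\|X\|^p)^{1/p}$ for a random vector $X$. A bar denotes a running average, as in $\ow_t:=\frac1t\sum_{s\le t}w_s$. The convex distance between two random vectors (or their laws) is:
\[
\dc(X,Y):=\sup_{B\text{ convex}}|\PP(X\in B)-\PP(Y\in B)|.
\]
It is invariant under invertible affine maps, and it is at most the total variation distance.

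{\bf The efficient Gaussian limit.}
Let
\[
H:=\nabla^2F(w^*),\qquad \Sigma:=\E[g(w^*,z)g(w^*,z)^\top].
\]
The asymptotically optimal covariance is $H^{-1}\Sigma H^{-1}$~\cite{Vaart98,DuchiR21}. The quantity studied here is:
\[
\Delta_k:=\dc\Big(\sqrt k\,(\hw_k-w^*),\ \cN(0,H^{-1}\Sigma H^{-1})\Big).
\]
A small $\Delta_k$ means that the estimate is both nearly Gaussian and nearly efficient. The difficulty lies in obtaining the two together. Averaged SGD with stepsize of order $1/t$ is within $O(\log n/\sqrt n)$ of a Gaussian~\cite{ShaoZ22}, but the covariance of that Gaussian depends on the stepsize and is not the efficient one.

{\bf Assumptions.}
Fix $d\ge1$, $0<\mu\le1/2$ and $L\ge2\sqrt d$. Let $\cF$ be the class of problems where $F$ is twice continuously differentiable and, for all $w,w'$,
\begin{gather*}
\mu\Id\preceq\nabla^2F(w)\preceq L\Id,\qquad \|\nabla^2F(w)-H\|\le L\|w-w^*\|,\qquad \|w^*\|\le L,\\
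\|g(w,z)-g(w',z)\|_4\le L\|w-w'\|,\qquad \|g(w^*,z)\|_4\le L,\qquad \Sigma\succeq\mu\Id.
\end{gather*}
These are conditions of the kind used in~\cite{ShaoZ22,Sheshukova26}, with only four moments required of the noise. Methods may depend on $(d,\mu,L)$. The letters $c$ and $C$ denote positive constants that depend only on $(d,\mu,L)$ and may change from line to line.

\section{Gaussian Approximation Bounds}

For integers $1\le K\le n/2$, suppose estimates are due at the $K$ \emph{report times}
\[
n,\ n-m,\ \dots,\ n-(K-1)m,\qquad m:=\lfloor n/(2K)\rfloor,
\]
all of which exceed $n/2$. The method is told $n$ and $K$. Define the minimax error:
\[
\Delta^*(n,K):=\inf_{\text{methods}}\ \sup_{\cF}\ \max_{\text{report times }k}\ \Delta_k.
\]

\begin{theorem}\label{thm:main}
For all $n\ge C$ and all $1\le K\le n/2$,
\[
c\,\frac{K}{\sqrt n}\log\Big(1+\frac{n^{1/10}}K\Big)\ \le\ \Delta^*(n,K)\ \le\ C\,\frac{K}{\sqrt n}\log\Big(1+\frac{n^{1/10}}K\Big).
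\]
The lower bound holds with universal constants, even for additive standard Gaussian noise.
\end{theorem}

With a single report the rate is $\log n/\sqrt n$, so no method attains the classical rate $n^{-1/2}$. The error then grows almost linearly in the number of reports, until it saturates at $n^{-2/5}$ when $K\approx n^{1/10}$. In particular, taking $K=\lfloor n/2\rfloor$, every method that is not told the horizon has worst-case error at least $cn^{-2/5}$ at some time in each interval $(n/2,n]$ with $n$ large.

The upper bounds use a recursion due to Bather~\cite{Bather89} (see also~\cite{SchwabeW96}). Given a \emph{schedule} $b_1,b_2,\dots$, set $w_1=0$ and:
\begin{equation}\label{eq:alg}
w_{t+1}=\ow_t-\gamma_tS_t,\qquad S_t:=\sum_{s\le t}g_s,\qquad \gamma_t:=\frac{50}{\mu\, b_t}.
\end{equation}
Here the stepsize is allowed to increase as a report time approaches. The two extreme cases are as follows.

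\begin{theorem}\label{thm:alg}
The following bounds hold for every problem in $\cF$ and every $n\ge2$.
\begin{enumerate}
\item[(i)] (Known horizon) With $b_t=\min\{t,\ n-t+\sqrt n\}$, the plain average $\hw_n=\ow_n$ of the recursion~\eqref{eq:alg} satisfies $\Delta_n\le C\log n/\sqrt n$. This method uses $O(d)$ memory and $O(d)$ time per round.
\item[(ii)] (Unknown horizon) A single method, which is not given $n$ and uses $O(d^2)$ memory, satisfies $\Delta_n\le Cn^{-2/5}$.
\end{enumerate}
\end{theorem}

The exponent $2/5$ comes from balancing three costs. Keeping $\|S_t\|^2$ of order $b$ moves the queries a distance of order $b^{-1/2}$ from $w^*$, and the resulting curvature bias contributes $\sqrt n/b$ to $\Delta_n$. Spending $N$ rounds on estimating $H$ contributes $N/n$. A Newton step with this estimate removes most of the effect of $S_n$, and what remains contributes $b/(n\sqrt N)$. The costs are equal at $b=n^{9/10}$ and $N=n^{3/5}$, and Theorem~\ref{thm:main} shows that no other strategy does better. The results concern the dependence on $n$ and $K$. The dependence on $(d,\mu,L)$ is not optimized, and estimating the limiting covariance is a separate problem (see~\cite{Belomestny26}).

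\section{Analysis}

The argument starts with one Berry--Esseen bound for the recursion~\eqref{eq:alg}, valid for a broad family of schedules, and then constructs the schedules and the Hessian estimate. For the lower bound, it shows that an accurate method must keep its queries close to $w^*$, and yet must move them before every report.

Write $\delta_t:=w_t-w^*$. Call a schedule \emph{admissible} if $b_1=1$ and, for all $t\ge2$ in its range,
\begin{equation}\label{eq:adm}
\sqrt t\le b_t\le t,\qquad |b_t-b_{t-1}|\le1,\qquad \frac1{t-1}\sum_{s<t}b_s^{-1/2}\le20\,b_t^{-1/2}.
\end{equation}
All constants are uniform over admissible schedules.

\subsection{The Query Process}

Run~\eqref{eq:alg} with an admissible schedule. A superscript $(i)$ denotes the same quantity computed after replacing $z_i$ by an independent copy $z_i'$. Define:
\[
p_t:=\|\delta_t\|_4,\qquad y_{t,i}:=\|w_t-w_t^{(i)}\|_4,\qquad y_t:=\Big(\sum_iy_{t,i}^2\Big)^{1/2}.
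\]
Note that $y_{t,i}=0$ for $i\ge t$. Since $b_t\ge\sqrt t$, there is a constant $t_0\ge2$ such that $\gamma_t\le1/L$, and hence $b_t\ge50$, for all $t\ge t_0$.

\begin{lemma}\label{lem:moments}
(Moments and sensitivities) For all $t$, we have $p_t\le Cb_t^{-1/2}$ and $y_t\le Cb_t^{-1/2}$.
\end{lemma}

\begin{proof}
For $t\ge2$, subtract consecutive steps of~\eqref{eq:alg} and use $\gamma_{t-1}S_{t-1}=\ow_{t-1}-w_t$. This gives:
\begin{equation}\label{eq:step}
w_{t+1}=w_t-\gamma_t\nabla F(w_t)+a_t(w_t-\ow_{t-1})-\gamma_t\big(g_t-\nabla F(w_t)\big),
\end{equation}
where $a_t:=1/t+(b_{t-1}-b_t)/b_t$ satisfies $|a_t|\le2/b_t$. For $t\ge t_0$, the map $w\mapsto w-\gamma_t\nabla F(w)$ fixes $w^*$ and is $(1-50/b_t)$-Lipschitz. Also, if $\E[Y\mid X]=0$, then expanding the fourth power gives:
\[
\|X+Y\|_4^4\le\|X\|_4^4+6\|X\|_4^2\|Y\|_4^2+4\|X\|_4\|Y\|_4^3+\|Y\|_4^4\le\big(\|X\|_4^2+4\|Y\|_4^2\big)^2.
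\]
Apply this with $Y$ equal to the last term of~\eqref{eq:step}, which has norm at most $\gamma_t(L+2Lp_t)$. For $t\ge t_0$,
\begin{equation}\label{eq:rec}
p_{t+1}^2\le\Big(\Big(1-\frac{48}{b_t}\Big)p_t+\frac2{b_t}\,\overline p_{t-1}\Big)^2+\frac{C_0(1+p_t^2)}{b_t^2},
\end{equation}
for a constant $C_0$.

Choose a constant $t_1\ge t_0$ such that $b_t\ge C_0$ for $t\ge t_1$. By~\eqref{eq:alg} and $\|g_t\|_4\le L(1+p_t)$, the values $p_1,\dots,p_{t_1}$ are bounded by a constant. So there is a constant $B\ge\sqrt{C_0}$ with $p_s\le Bb_s^{-1/2}$ for $s\le t_1$. Suppose this bound holds for all $s\le t$, where $t\ge t_1$. Then~\eqref{eq:adm} gives $\overline p_{t-1}\le20Bb_t^{-1/2}$, and
\[
p_{t+1}^2\le\frac{B^2}{b_t}\Big(\Big(1-\frac8{b_t}\Big)^2+\frac2{b_t}\Big)\le\frac{B^2}{b_t}\Big(1-\frac1{b_t}\Big)\le\frac{B^2}{b_t+1}\le\frac{B^2}{b_{t+1}}.
\]
The first claim follows by induction.

For the second claim, take $t\ge t_0$ and $i<t$, and subtract~\eqref{eq:step} for the two runs. The difference of the noise terms is centered given $z_1,\dots,z_{t-1},z_i'$, and its norm is at most $2L\gamma_ty_{t,i}$. Hence:
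\[
y_{t+1,i}^2\le\Big(\Big(1-\frac{48}{b_t}\Big)y_{t,i}+\frac2{b_t}\cdot\frac1{t-1}\sum_{s<t}y_{s,i}\Big)^2+\frac{Cy_{t,i}^2}{b_t^2}.
\]
For $i=t$ we have $y_{t+1,t}\le2\gamma_t\|g_t\|_4\le C/b_t$. Sum over $i$ and use the triangle inequality in $\ell_2$. This shows that $y_t$ satisfies~\eqref{eq:rec}, with another constant $C_0$. Since $y_t\le2\sqrt t\,p_t$ bounds the initial values, the same induction applies.
\end{proof}

Next, $S_k$ is written as a linear function of $\nu_t:=g_t-H\delta_t$. The coefficients have total size $O(b_k)$, but their sum is only $O(1)$. This cancellation is the reason that an error in the Hessian enters Lemma~\ref{lem:BE} through its square.

\begin{lemma}\label{lem:linear}
(The sum of the gradients) For each $k$, there are deterministic matrices $G,Q_1,\dots,Q_k$, each of norm at most $C$, such that:
\[
S_k=\sum_{t\le k}Q_t\nu_t-GHw^*,\qquad \sum_{t\le k}Q_t=G,\qquad \sum_{t\le k}\|Q_t\|\le Cb_k.
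\]
\end{lemma}

\begin{proof}
Averaging the definition of $\nu_t$ gives:
\begin{equation}\label{eq:avg}
H\overline\delta_t=S_t/t-\overline\nu_t.
\end{equation}
Since $S_{t+1}=S_t+H(\overline\delta_t-\gamma_tS_t)+\nu_{t+1}$, it follows that
\[
S_{t+1}=M_tS_t+\nu_{t+1}-\overline\nu_t,\qquad M_t:=(1+1/t)\Id-\gamma_tH,\qquad S_1=\nu_1-Hw^*.
\]
Let $G_t:=M_{k-1}\cdots M_t$, with $G_k=\Id$. Unrolling the recursion yields the first identity, with
\[
G:=G_1,\qquad Q_t:=G_t-\sum_{s=t+1}^k\frac{G_s}{s-1}.
\]
Summing over $t$ yields the second.

We have $\|M_t\|\le1-49/b_t$ for $t\ge t_0$, and $\|M_t\|\le C$ for all $t$. Therefore $\|G_t\|\le C\exp(-4\sum_{s=t}^{k-1}1/b_s)$. Use $b_s\le s$ on one half of the exponent and $b_s\le b_k+k-s$ on the other half:
\[
\|G_t\|\le C\Big(\frac tk\Big)^2\Big(\frac{b_k+1}{b_k+1+k-t}\Big)^2.
\]
Thus $\|G_t\|\le C$, $\sum_t\|G_t\|\le Cb_k$, and $\sum_{s\ge2}\|G_s\|/(s-1)\le Cb_k/k$. The bounds on $Q_t$ follow.
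\end{proof}

The following result of Shao and Zhang~\cite[Theorem 2.1 and Remark 2.1]{ShaoZ22} is used. Let $X_i\in\R^d$ be a centered function of $z_i$, with $\sum_i\E[X_iX_i^\top]=\Id$, and let $W=\sum_iX_i$. Then, for any function $Y\in\R^d$ of $z_1,\dots,z_k$,
\begin{equation}\label{eq:SZ}
\dc\big(W+Y,\cN(0,\Id)\big)\le259\sqrt d\sum_i\E\|X_i\|^3+2\E\big[\|W\|\|Y\|\big]+2\sum_i\E\big[\|X_i\|\|Y-Y^{(i)}\|\big].
\end{equation}

\begin{lemma}\label{lem:BE}
(Berry--Esseen bound) Let $P$ be a fixed matrix with $\|P\|\le1/\mu$, and let $\hw_k:=\ow_k-PS_k/k$. Then:
\[
\Delta_k\le C\Big(\frac{D_k}{\sqrt k}+\|\Id-HP\|^2\,\frac{b_k}k\Big),\qquad\text{where }\ D_k:=\sum_{t\le k}\frac1{b_t}.
\]
\end{lemma}

\begin{proof}
Since $D_k\ge1$, we may assume that $k$ exceeds a constant. Split $\nu_t=\xi_t+q(w_t)+\zeta(w_t,z_t)$, where
\[
\xi_t:=g(w^*,z_t),\quad q(w):=\nabla F(w)-H(w-w^*),\quad \zeta(w,z):=g(w,z)-g(w^*,z)-\nabla F(w).
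\]
Both $q$ and $\zeta$ vanish at $w^*$, and $\zeta(w,z)$ is centered. The assumptions give:
\[
\|q(w)-q(w')\|\le L\big(\|w-w^*\|+\|w'-w^*\|\big)\|w-w'\|,\qquad \|\zeta(w,z)-\zeta(w',z)\|_2\le L\|w-w'\|.
\]
Let $\Gamma:=\Id-HP$ and $A_t:=\Id-\Gamma Q_t$, so that $\|A_t\|\le C$. By~\eqref{eq:avg} and Lemma~\ref{lem:linear},
\[
-kH(\hw_k-w^*)=\sum_{t\le k}\nu_t-\Gamma S_k=\sum_{t\le k}A_t\xi_t+R,\qquad R:=\sum_{t\le k}A_t\big(q(w_t)+\zeta(w_t,z_t)\big)+\Gamma GHw^*.
\]

The linear part has normalized covariance
\[
\Sigma_k:=\frac1k\sum_tA_t\Sigma A_t^\top=\Sigma-\frac{\Gamma G\Sigma+\Sigma G^\top\Gamma^\top}k+\frac1k\sum_t\Gamma Q_t\Sigma Q_t^\top\Gamma^\top.
\]
Hence $\frac\mu2\Id\preceq\Sigma_k\preceq C\Id$ and $\|\Sigma_k-\Sigma\|\le C(1+\|\Gamma\|^2b_k)/k$. By Pinsker's inequality, $\cN(0,\Sigma_k)$ and $\cN(0,\Sigma)$ are within $C\|\Sigma_k-\Sigma\|$ in total variation.

In the remainder, the terms $A_t\zeta(w_t,z_t)$ are martingale differences. By Lemma~\ref{lem:moments},
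\[
\|R\|_2\le C\Big(\sum_tp_t^2+\Big(\sum_tp_t^2\Big)^{1/2}+1\Big)\le CD_k.
\]
For $t>i$, the terms $A_t(\zeta(w_t,z_t)-\zeta(w_t^{(i)},z_t))$ are also martingale differences. Treating $t=i$ separately,
\[
\|R-R^{(i)}\|_2\le C\Big(\sum_tp_ty_{t,i}+\Big(\sum_ty_{t,i}^2\Big)^{1/2}+p_i\Big).
\]
Summing over $i$ and using Cauchy--Schwarz,
\[
\sum_{i\le k}\|R-R^{(i)}\|_2\le C\sqrt k\Big(\sum_tp_ty_t+\Big(\sum_ty_t^2\Big)^{1/2}+\Big(\sum_tp_t^2\Big)^{1/2}\Big)\le C\sqrt k\,D_k.
\]
Now apply~\eqref{eq:SZ} with $X_t=(k\Sigma_k)^{-1/2}A_t\xi_t$ and $Y=(k\Sigma_k)^{-1/2}R$. Since $\|X_t\|_4\le C/\sqrt k$, each of its three terms is at most $CD_k/\sqrt k$. The triangle inequality and the affine invariance of $\dc$ finish the proof.
\end{proof}

\subsection{Schedules and the Hessian Estimate}

\begin{lemma}\label{lem:schedule}
(Sawtooth schedules) Let $\cT$ be a two-sided arithmetic progression of integers with spacing $m\ge2$, and let $s\ge\sqrt n$. The schedule $b_t=\min\{t,\ s+\dist(t,\cT)\}$, for $t\le n$, is admissible, and
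\[
D_n\le1+\log n+2\lceil n/m\rceil\big(1/s+\log(1+m/s)\big).
\]
\end{lemma}

\begin{proof}
On $\{1,\dots,\tau\}$, the function $\dist(\cdot,\cT)$ takes integer values in $[0,m/2]$, each at most $2\lceil\tau/m\rceil$ times. With $1/b_t\le1/t+1/(s+\dist(t,\cT))$, this gives the bound on $D_n$.

The first two conditions in~\eqref{eq:adm} are immediate. For the third, let $\tau=t-1$ and use $b_u^{-1/2}\le u^{-1/2}+(s+\dist(u,\cT))^{-1/2}$. Over $u\le\tau$, the first term averages to at most $2/\sqrt\tau$. If $\tau\le m$, the second averages to at most $4/\sqrt\tau$. If $\tau>m$, it averages to at most $\min\{8/\sqrt m,1/\sqrt s\}$, and this is at most $10b_t^{-1/2}$ because $b_t\le s+m/2$. Since $\tau\ge b_t/2$, the total is below $20b_t^{-1/2}$ in both cases.
\end{proof}

The Hessian is estimated by finite differences, a device that goes back to~\cite{Venter67} in stochastic approximation. It is then used in a classical one-step correction~\cite{Vaart98}.

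\begin{lemma}\label{lem:hessian}
(Hessian estimate) Using $N\ge C$ rounds, one can compute a matrix $P$ with $\|P\|\le1/\mu$ and $\E\|\Id-HP\|^2\le C/\sqrt N$.
\end{lemma}

\begin{proof}
Run~\eqref{eq:alg} for $\lfloor N/2\rfloor$ rounds with the admissible schedule $b_t=t$. By Lemma~\ref{lem:moments}, the last query $w$ satisfies $\E\|w-w^*\|^2\le C/N$. Let $h=N^{-1/4}$, and average $\lfloor N/(2d+2)\rfloor$ fresh gradients at each of the points $w,w+he_1,\dots,w+he_d$. Given $w$, the $j$-th difference quotient estimates $He_j$ with bias at most $L(h+\|w-w^*\|)$ and variance at most $C(1+\|w-w^*\|^2)/(Nh^2)$. The resulting matrix therefore has mean squared error at most $C/\sqrt N$.

Let $\widehat H$ be its Frobenius projection onto the symmetric matrices with spectrum in $[\mu,L]$. This convex set contains $H$, so the Frobenius error does not increase. Take $P=\widehat H^{-1}$, and note that $\Id-HP=(\widehat H-H)P$.
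\end{proof}

Suppose a predetermined set of $N'\le k/2$ of the first $k$ rounds is set aside, and $N$ of these produce $P$. The other $k'=k-N'$ rounds run~\eqref{eq:alg}, on their own clock, and the report is $\ow_{k'}-PS_{k'}/k'$. Since $P$ is independent of this run, Lemma~\ref{lem:BE} applies conditionally on $P$. Changing the normalization from $\sqrt{k'}$ to $\sqrt k$ moves the Gaussian by at most $CN'/k$ in total variation. Hence:
\begin{equation}\label{eq:three}
\Delta_k\le C\Big(\frac{D_{k'}}{\sqrt k}+\frac{b_{k'}}{k\sqrt N}+\frac{N'}k\Big).
\end{equation}

\subsection{Lower Bound Analysis}

Fix $n$, $K$ and an arbitrary method. Define:
\[
\eps:=\max\Big\{n^{-1/2},\ \sup_{\cF}\max_{\text{report times }k}\Delta_k\Big\}.
\]
In this subsection all constants are universal, $n$ is sufficiently large, and it is assumed that $\eps\le n^{-2/5}$.

{\bf The hard problems.}
Take $d=1$ and $g(w,z)=f(w)+z$ with $z\sim\cN(0,1)$. This problem is in $\cF$ whenever $1/2\le f'\le2$, $|f''|\le1$, and the root of $f$ lies in $[-2,2]$. The case $d>1$ reduces to this one. Indeed, one can append coordinates with gradient equal to the identity and independent standard Gaussian noise, which a one-dimensional method can simulate from its seed, and test only half-spaces in the first coordinate.

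Call $\psi$ a \emph{perturbation} if $\psi(0)=0$, $|\psi'|\le1/2$ and $|\psi''|\le1$. Draw $\theta$ uniformly from $[-1,1]$, and let
\[
f(w)=(w-\theta)+\psi(w-\theta),
\]
so that $w^*=\theta$. The \emph{transcript} consists of the seed and $g_1,\dots,g_n$. Let $\PP_\psi$ be the joint law of $\theta$ and the transcript, and write $\PP,\E$ when $\psi=0$. Define $\xi_t:=g_t-\delta_t$. Under $\PP_\psi$, the variables $\xi_t-\psi(\delta_t)$ are i.i.d.\ standard normal, independent of $\theta$ and the seed. Therefore, for bounded $\psi$,
\begin{equation}\label{eq:LR}
\ell:=\log\frac{d\PP_\psi}{d\PP}=\sum_{t\le n}\Big(\psi(\delta_t)\xi_t-\frac{\psi(\delta_t)^2}2\Big),\qquad \mathrm{KL}(\PP\,\|\,\PP_\psi)=\frac12\E\sum_{t\le n}\psi(\delta_t)^2.
\end{equation}

The definition of $\eps$ constrains only the distribution of the estimate. The first step converts this into a constraint on its value. It is a quantitative form of the asymptotic linearity of efficient estimators~\cite{Hajek72,Vaart98}, proved by a Neyman--Pearson comparison in the manner of~\cite{Bahadur64}.

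\begin{lemma}\label{lem:eff}
(Accurate estimates are nearly linear) For a perturbation $\psi$ and a report time $k$, define:
\[
Z_k^\psi:=\frac1{\sqrt k}\sum_{t\le k}\big(\xi_t-\psi(\delta_t)\big),\qquad U_k^\psi:=\sqrt k\,\big(1+\psi'(0)\big)(\hw_k-\theta)+Z_k^\psi.
\]
Then $\E_\psi\big[\min\{(U_k^\psi)^2,1\}\,\mathbf 1\{|Z_k^\psi|\le3\}\big]\le C\eps$.
\end{lemma}

\begin{proof}
Condition on $\theta$. Write $Z=Z_k^\psi$ and $T=\sqrt kf'(\theta)(\hw_k-\theta)$, so that $U_k^\psi=T+Z$. Under the problem $f$, the distribution functions of $T$ and $-Z$ differ by at most $\eps$.

Now consider the problem $f+k^{-1/2}$, which is also in $\cF$. Its likelihood ratio with respect to $f$, over $k$ rounds, is $e^{Z-1/2}$, and under it $-Z\sim\cN(-1,1)$. Its root $\theta'$ satisfies $|\theta'-\theta|\le2/\sqrt k$, so
\[
f'(\theta')=f'(\theta)+O(k^{-1/2}),\qquad \sqrt kf'(\theta)(\theta'-\theta)=-1+O(k^{-1/2}).
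\]
Under this problem $\sqrt kf'(\theta')(\hw_k-\theta')$ is within $\eps$ of $\cN(0,1)$. Since $k^{-1/2}\le2\eps$, the distribution functions of $T$ and $-Z$ differ by at most $C\eps$ here too.

Combining the two comparisons, for $|x|\le4$ and with the expectation taken under $f$,
\[
\E_f\Big[\big(\mathbf 1\{-Z\le x\}-\mathbf 1\{T\le x\}\big)\big(e^Z-e^{-x}\big)\Big]\le C\eps.
\]
The integrand is nonnegative. If $|Z|\le3$ and $x$ lies strictly between $-Z$ and $T$, it equals $|e^Z-e^{-x}|\ge e^{-4}|Z+x|$. Its integral over $x\in[-4,4]$ is thus at least $\frac12e^{-4}\min\{(T+Z)^2,1\}\mathbf 1\{|Z|\le3\}$. Integrating over $x$ and averaging over $\theta$ proves the lemma.
\end{proof}

{\bf The query budget.}
Lai and Robbins~\cite{LaiR79} measured the cost of a stochastic approximation scheme by $\sum_t\delta_t^2$. A truncated version is needed here. Define:
\[
r:=n^{-1/4},\qquad \chi(u):=\frac{r^2u^2}{r^2+u^2},\qquad V:=\sum_{t\le n}\chi(\delta_t).
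\]
Direct computation shows that $\frac12\min\{u^2,r^2\}\le\chi(u)\le r^2$, that $|\chi''|\le2$, and that $\sqrt\chi$ is $1$-Lipschitz. In particular, $(\chi')^2\le4\chi$ and $V\le\sqrt n$.

\begin{lemma}\label{lem:budget}
(Queries stay close) $\E V\le C\sqrt n\,\eps$.
\end{lemma}

\begin{proof}
Write $v:=\E V$, $Z:=Z_n^0$ and $U:=U_n^0$. The proof perturbs the problem by a multiple of $\chi$, and shows that the method cannot remove the resulting shift in its median.

\emph{Step 1: the posterior.} Let $\widetilde\theta:=\frac1n\sum_t(w_t-g_t)$. Then $Z=\sqrt n(\theta-\widetilde\theta)$, and $U=\sqrt n(\hw_n-\widetilde\theta)$ is a function of the transcript. Under $\PP$, the likelihood of $\theta$ is proportional to $e^{-n(\theta-\widetilde\theta)^2/2}$. So, given the transcript, $Z$ is a standard normal truncated to an interval. On the event
\[
\cI:=\{|\widetilde\theta|\le1-n^{-1/2}\}
\]
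this interval contains $[-1,1]$, and the conditional density of $Z$ on $[-1,1]$ lies between $1/5$ and $1$. Since $Z$ and $\theta$ are independent, $\PP(\cI^c)\le\E[1+|Z|]/\sqrt n\le2/\sqrt n$. Lemma~\ref{lem:eff} now implies:
\begin{equation}\label{eq:U}
\E\min\{U^2,1\}\le C\eps.
\end{equation}

\emph{Step 2: comparing medians.} Take $\psi=\beta\chi$ with $\beta=1/160$, and let $\rho:=e^\ell-1-\ell\ge0$. By~\eqref{eq:LR}, $\E\rho=\frac12\E\sum_t\psi(\delta_t)^2\le\beta^2v/(2\sqrt n)$. Define the events
\[
A:=\{\hw_n\le\theta\}=\{U\le Z\},\qquad A_0:=\{Z\ge0\},\qquad B:=\{0\le Z<\beta V/\sqrt n\}.
\]
Under $\PP_\psi$ the variable $Z-\beta V/\sqrt n$ is standard normal, so $\PP_\psi(B)=\PP_\psi(A_0)-\PP(A_0)$. Both $\PP(A)$ and $\PP_\psi(A)$ are within $\eps$ of $1/2$. The events $A$ and $A_0$ can differ only when $|Z|\le|U|$. Therefore,
\[
\PP_\psi(B)\le2\eps+\E\big[(\mathbf 1_{A_0}-\mathbf 1_A)(e^\ell-1)\big]\le2\eps+\E\rho+\E\big[|\ell|\,\mathbf 1\{|Z|\le|U|\}\big].
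\]
Also $e^\ell\ge1/2-3\rho$, because $\rho\ge\log2-1/2>1/6$ whenever $e^\ell<1/2$. Hence $\PP_\psi(B)\ge\PP(B)/2-3\E\rho$, and
\begin{equation}\label{eq:median}
\frac{\PP(B)}2\le2\eps+\frac{2\beta^2v}{\sqrt n}+\E\big[|\ell|\,\mathbf 1\{|Z|\le|U|\}\big].
\end{equation}

\emph{Step 3: the left side of~\eqref{eq:median}.} Let $\widetilde V:=\sum_t\chi(w_t-\widetilde\theta)\le\sqrt n$, a function of the transcript. Since $\sqrt\chi$ is $1$-Lipschitz, $|V^{1/2}-\widetilde V^{1/2}|\le|Z|$. This has two consequences. First, $v\le2\E\widetilde V+2$, so $\E[\widetilde V\mathbf 1_\cI]\ge v/2-3$. Second, $V\ge\widetilde V/2-1$ when $|Z|\le1$, so $B$ contains the event $\{0\le Z<\beta(\widetilde V/2-1)/\sqrt n\}$. By Step 1,
\[
\PP(B)\ge\frac\beta{5\sqrt n}\E\big[(\widetilde V/2-1)\mathbf 1_\cI\big]\ge\frac{\beta(v-10)}{20\sqrt n}.
\]

\emph{Step 4: the last term of~\eqref{eq:median}.} With the transcript fixed, view $\ell$ as a function of $Z$, through $\theta=\widetilde\theta+Z/\sqrt n$. Its derivative is:
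\[
\dot\ell=\frac1{\sqrt n}\Big(-\sum_t\psi'(\delta_t)\xi_t+\sum_t\psi(\delta_t)\big(1+\psi'(\delta_t)\big)\Big).
\]
Under $\PP$, the first sum is a martingale with second moment at most $v$. The second sum lies in $[0,V]$, and $V^2\le\sqrt n\,V$. Thus $\E\dot\ell^2\le4v/\sqrt n$. Similarly, $\sum_t\psi(\delta_t)^2\le V/\sqrt n\le1$ gives $\E\ell^2\le3v/\sqrt n$.

On $\cI\cap\{|U|\le1\}$, use the density bounds of Step 1 and the inequality $\sup_{[-1,1]}|\ell|\le\int_{-1}^1(|\ell|+|\dot\ell|)$:
\[
\E\big[|\ell|\,\mathbf 1\{|Z|\le|U|\}\ \big|\ \text{transcript}\big]\le2|U|\sup_{[-1,1]}|\ell|\le C|U|\ \E\big[\ell^2+\dot\ell^2\ \big|\ \text{transcript}\big]^{1/2}.
\]
By~\eqref{eq:U}, the complement of this event has probability at most $C\eps$. Cauchy--Schwarz on both parts, together with~\eqref{eq:U}, gives:
\[
\E\big[|\ell|\,\mathbf 1\{|Z|\le|U|\}\big]\le C\big(\eps v/\sqrt n\big)^{1/2}.
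\]

Finally, substitute Steps 3 and 4 into~\eqref{eq:median} and multiply by $\sqrt n$. With $x:=\sqrt n\,\eps\ge1$ and $2\beta^2=\beta/80$, the result is $\beta v/80\le\beta/4+2x+C\sqrt{xv}$. This forces $v\le Cx$.
\end{proof}

{\bf The cost of a report.}
Within this budget, a method cannot learn the slope $f'(\theta)$ precisely. Its estimate must then be nearly linear for two different slopes at once. The next lemma shows that this is possible only if the queries have cancelled the accumulated noise.

\begin{lemma}\label{lem:pin}
(Queries cancel the noise) There are a positive integer $s\le C(n\eps)^{3/2}$ and a number $0<\eta\le r^2\sqrt s$ with the following property. Let $u_t:=\eta\sin(\delta_t/\eta)$ and $Y_k:=\sum_{t\le k}(\xi_t+u_t)$. Then, at every report time $k$,
\[
\PP\big(|Y_k|\le\sqrt s/8\big)\ge3/4.
\]
\end{lemma}

\begin{proof}
Let $\eta:=\kappa(n\eps)^{-1/4}$, for a small constant $\kappa\le1/2$. Since $n^{-1/2}\le\eps\le n^{-2/5}$, we have $r\le\eta\le1/2$ for large $n$. The function $\psi(u):=\eta^2\sin(u/\eta)$ is a perturbation with $\psi'(0)=\eta$, and
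\[
\psi(u)^2\le\eta^2\min\{u^2,\eta^2\}\le2\eta^4r^{-2}\chi(u).
\]
By~\eqref{eq:LR} and Lemma~\ref{lem:budget}, $\mathrm{KL}(\PP\,\|\,\PP_\psi)\le C\eta^4n\eps=C\kappa^4$. Using Pinsker's inequality, fix $\kappa$ so that $\PP$ and $\PP_\psi$ are within $1/20$ in total variation.

A standard normal exceeds $3$ in absolute value with probability below $1/100$. So, by Lemma~\ref{lem:eff} and Markov's inequality, there is a constant $C_1\ge1$ such that, for large $n$,
\[
\PP\big(|U_k^0|>C_1\sqrt\eps\big)\le1/20,\qquad \PP_\psi\big(|U_k^\psi|>C_1\sqrt\eps\big)\le1/20.
\]
With $\PP$-probability at least $17/20$, neither event occurs. The estimate $\hw_k$ cancels in the combination
\[
(1+\eta)U_k^0-U_k^\psi=\eta\,Y_k/\sqrt k.
\]
Hence, with this probability, $|Y_k|\le3C_1\sqrt{n\eps}/\eta=(3C_1/\kappa)(n\eps)^{3/4}$. Take $s:=\lceil(24C_1/\kappa)^2(n\eps)^{3/2}\rceil$. Since $\sqrt n\le n\eps$, we also have $\eta/r^2=\kappa\sqrt n\,(n\eps)^{-1/4}\le(n\eps)^{3/4}\le\sqrt s$.
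\end{proof}

As with pinning a Brownian bridge, this cancellation has a constant cost at each time scale before the report.

\begin{lemma}\label{lem:cost}
(Cancellation is costly) If $k$ is a report time and $s\le M\le k$, then:
\[
\E\sum_{k-M<t\le k}\chi(\delta_t)\ge c\log(M/s).
\]
\end{lemma}

\begin{proof}
Let $J:=1+\lfloor\log_4(M/s)\rfloor$. For $0\le j<J$, let $m_j:=4^js\le M$ and $I_j:=\{k-m_j+1,\dots,k\}$. Given $\theta$, the seed and the first $k-m_j$ rounds, the variable
\[
Y_k-\sum_{t\in I_j}u_t=Y_{k-m_j}+\sum_{t\in I_j}\xi_t
\]
is Gaussian with variance $m_j$. Its absolute value therefore exceeds $\sqrt{m_j}/4$ with probability at least $3/4$. Combined with Lemma~\ref{lem:pin}, this shows that $|\sum_{t\in I_j}u_t|\ge\sqrt{m_j}/8$ with probability at least $1/2$. Take expectations, divide by $\sqrt{m_j}$, and sum over $j$:
\[
\sum_t\lambda_t\,\E|u_t|\ge\frac J{16},\qquad\text{where }\ \lambda_t:=\sum_{j:\,t\in I_j}m_j^{-1/2}.
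\]
If $j$ is the smallest index with $t\in I_j$, then $\lambda_t\le2/\sqrt{m_j}$. Thus $\lambda_t\le2/\sqrt s$ and $\sum_t\lambda_t^2\le4J$. Moreover,
\[
\lambda_t|u_t|\le\frac{\lambda_t^2}{128}+32\min\{\delta_t^2,r^2\}.
\]
For $|\delta_t|\le r$, this follows from $|u_t|\le|\delta_t|$ and the AM--GM inequality. For $|\delta_t|>r$, it follows from $\lambda_t|u_t|\le2\eta/\sqrt s\le2r^2$. Summing over $t\in I_{J-1}$ gives $J/16\le J/32+64\,\E\sum_{t\in I_{J-1}}\chi(\delta_t)$, and the lemma follows.
\end{proof}

\subsection{Completing the proofs of Theorems~\ref{thm:main} and~\ref{thm:alg}}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
For (i), the schedule is that of Lemma~\ref{lem:schedule} with $\cT=n+2n\mathbb Z$ and $s=\sqrt n$. So $D_n\le C\log n$ and $b_n=\sqrt n$. Lemma~\ref{lem:BE} with $P=0$ gives the claim.

For (ii), set aside the $\lfloor2^{3j/5}\rfloor$ rounds that follow round $2^j$, for each $j$ above a constant. Use each such block to compute a fresh matrix $P$ as in Lemma~\ref{lem:hessian}. On all other rounds, run~\eqref{eq:alg} with $b_t=t^{9/10}$. This schedule is admissible, since $\frac1{t-1}\sum_{s<t}s^{-9/20}\le3t^{-9/20}$, and it has $D_t\le10t^{1/10}$. At time $n$, report the corrected average using the most recently completed $P$ (with $P=0$ if there is none). For $n\ge C$, the bound~\eqref{eq:three} applies with $cn^{3/5}\le N\le N'\le Cn^{3/5}$:
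\[
\Delta_n\le C\Big(\frac{n^{1/10}}{\sqrt n}+\frac{n^{9/10}}{n\cdot n^{3/10}}+\frac{n^{3/5}}n\Big)\le Cn^{-2/5}.
\]
Smaller $n$ are covered by $\Delta_n\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\Lambda(K):=K\log(1+n^{1/10}/K)$. This function is increasing, and for $K\ge1$ it satisfies $\frac1{10}\log n\le\Lambda(K)\le n^{1/10}$ and $\Lambda(K)\ge\min\{K,n^{1/10}\}\log2$.

\emph{Upper bound.} If $K>n^{1/10}$, use Theorem~\ref{thm:alg}(ii). Otherwise, spend the first $N=\lceil K\sqrt n\rceil$ rounds on computing $P$. Then run~\eqref{eq:alg} with the schedule of Lemma~\ref{lem:schedule}, where
\[
\cT=(n-N)+m\mathbb Z,\qquad s=(K\sqrt n)^{3/2}.
\]
Here $n/m\le4K$ and $m/s\le(n^{1/10}/K)^{5/2}$, so $D_n\le C\Lambda(K)$. At a report time $k$, the index $k'=k-N$ belongs to $\cT$, and so $b_{k'}\le s$. By~\eqref{eq:three},
\[
\Delta_k\le C\Big(\frac{\Lambda(K)}{\sqrt n}+\frac K{\sqrt n}+\frac K{\sqrt n}\Big)\le C\,\frac{\Lambda(K)}{\sqrt n}.
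\]

\emph{Lower bound.} It suffices to show that $\sqrt n\,\eps\ge c\Lambda(K)$ for every method. Indeed, $\Lambda(K)\ge\frac1{10}\log n$, so for large $n$ this forces $\eps$ to exceed $n^{-1/2}$ and hence to equal the worst-case error of the method.

Choose a universal constant $c_0\le1$ such that $\eps\le c_0n^{-2/5}$ implies $s\le n^{9/10}/16$ in Lemma~\ref{lem:pin}. If $\eps>c_0n^{-2/5}$, the claim follows from $\Lambda(K)\le n^{1/10}$. Otherwise, let
\[
K':=\min\{K,\lfloor n^{1/10}\rfloor\},\qquad M:=\frac n{8K'}.
\]
Keeping every $\lfloor K/K'\rfloor$-th report time leaves at least $K'$ of them, and they are separated by $\lfloor K/K'\rfloor m\ge M$. Their windows $(k-M,k]$ are disjoint, and $M/s\ge2n^{1/10}/K'\ge1+n^{1/10}/K'$. Lemmas~\ref{lem:budget} and~\ref{lem:cost} now give:
\[
C\sqrt n\,\eps\ \ge\ \E V\ \ge\ cK'\log(M/s)\ \ge\ c\Lambda(K').
\]
Either $K'=K$, or $\Lambda(K')\ge\lfloor n^{1/10}\rfloor\log2\ge\Lambda(K)/3$. In both cases the claim follows.
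\end{proof}

\begin{thebibliography}{99}

\bibitem{ABE19} A.~Anastasiou, K.~Balasubramanian, and M.~A. Erdogdu. Normal approximation for stochastic gradient descent via non-asymptotic rates of martingale CLT. In \emph{COLT}, 2019.

\bibitem{Bahadur64} R.~R. Bahadur. On Fisher's bound for asymptotic variances. \emph{Annals of Mathematical Statistics}, 35, 1964.

\bibitem{Bather89} J.~A. Bather. Stochastic approximation: a generalisation of the Robbins--Monro procedure. In \emph{Proceedings of the Fourth Prague Symposium on Asymptotic Statistics}, 1989.

\bibitem{Belomestny26} D.~Belomestny, A.~Naumov, and S.~Samsonov. Lower bounds on inference complexity for Polyak--Ruppert averaged stochastic gradient descent. arXiv:2611.01155, 2026.

\bibitem{Butyrin26} B.~Butyrin, E.~Moulines, A.~Naumov, and S.~Samsonov. Sharp Gaussian approximation for Polyak--Ruppert averaged linear stochastic approximation. arXiv:2611.15442, 2026.

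\bibitem{Butyrin25} B.~Butyrin, E.~Moulines, A.~Naumov, S.~Samsonov, Q.-M. Shao, and Z.-S. Zhang. Improved central limit theorem and bootstrap approximations for linear stochastic approximation. arXiv:2510.12375, 2025.

\bibitem{DuchiR21} J.~C. Duchi and F.~Ruan. Asymptotic optimality in stochastic optimization. \emph{Annals of Statistics}, 49, 2021.

\bibitem{Hajek72} J.~H\'ajek. Local asymptotic minimax and admissibility in estimation. In \emph{Proceedings of the Sixth Berkeley Symposium on Mathematical Statistics and Probability}, 1972.

\bibitem{LaiR79} T.~L. Lai and H.~Robbins. Adaptive design and stochastic approximation. \emph{Annals of Statistics}, 7, 1979.

\bibitem{PolyakJ92} B.~T. Polyak and A.~B. Juditsky. Acceleration of stochastic approximation by averaging. \emph{SIAM Journal on Control and Optimization}, 30, 1992.

\bibitem{Ruppert88} D.~Ruppert. Efficient estimations from a slowly convergent Robbins--Monro process. Technical report, Cornell University, 1988.

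\bibitem{SchwabeW96} R.~Schwabe and H.~Walk. On a stochastic approximation procedure based on averaging. \emph{Metrika}, 44, 1996.

\bibitem{ShaoZ22} Q.-M. Shao and Z.-S. Zhang. Berry--Esseen bounds for multivariate nonlinear statistics with applications to M-estimators and stochastic gradient descent algorithms. \emph{Bernoulli}, 28, 2022. arXiv:2102.04923.

\bibitem{Sheshukova26} M.~Sheshukova, S.~Samsonov, D.~Belomestny, E.~Moulines, Q.-M. Shao, Z.-S. Zhang, and A.~Naumov. Gaussian approximation and multiplier bootstrap for stochastic gradient descent. In \emph{AISTATS}, 2026. arXiv:2502.06719.

\bibitem{Vaart98} A.~W. van~der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.

\bibitem{Venter67} J.~H. Venter. An extension of the Robbins--Monro procedure. \emph{Annals of Mathematical Statistics}, 38, 1967.

\bibitem{WuLWR24} W.~Wu, G.~Li, Y.~Wei, and A.~Rinaldo. Statistical inference for temporal difference learning with linear function approximation. arXiv preprint, 2024.

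\end{thebibliography}

\end{document}
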